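# Tight Bounds for Time-Varying Kernelized Bandits at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-varying kernelized bandits, one optimizes a changing function whose reproducing kernel Hilbert space (RKHS) norm is at most $B$, using queries with noise level $\sigma$. Cai and Scarlett (2025) proved regret lower bounds for the Matérn kernel under a budget on the number of switches, the $\ell_\infty$ variation, or the RKHS variation, with $B$ and $\sigma$ held constant. We strengthen all three bounds so that they are explicit in $B$ and hold for every $\sigma\ge0$, and we match them up to logarithmic factors. The budget is only required to permit one change of size $B$. The resulting minimax rates contain a new term that dominates at low noise. For example, without noise, the regret under variation $\Delta$ is $\widetilde\Theta(\sqrt{B\Delta T})$ when $\nu\ge d$ for the $\ell_\infty$-norm, and already when $\nu\ge d/2$ for the RKHS norm. One algorithm attains all of the rates without knowing the noise level, the budget, or the type of budget.

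## 1 Introduction

Kernel methods are a standard tool for optimizing a black-box function from point queries. The quality of these queries differs greatly between applications: a field experiment may be very noisy, while a simulator returns exact values. For a fixed objective, this difference is known to change the attainable regret polynomially (Iwazaki and Takeno, 2025). We ask how much accurate queries help when the objective changes over time.

We consider functions $f_1,\dots,f_T$ on $[0,1]^d$ with Matérn-$\nu$ RKHS norm at most $B$, subject to one of the constraints

$$\sum_{t<T}\mathbf 1\{f_{t+1}\ne f_t\}\le L-1,\qquad \sum_{t<T}\|f_{t+1}-f_t\|_\infty\le\Delta,\qquad \sum_{t<T}\|f_{t+1}-f_t\|_k\le\Delta. \tag{1}$$

**Existing Bounds.** For constant $B$ and $\sigma>0$, Cai and Scarlett (2025) proved the lower bounds in the first row of Table 1, and compared them with upper bounds of Hong et al. (2023). Iwazaki and Takeno (2024) independently obtained the $\ell_\infty$ lower bound, and matched it up to logarithmic factors for known $\Delta$ and $\nu>1/2$. These lower bounds charge the learner for averaging out noise, so they vanish as $\sigma\to0$. To our knowledge, the optimal dependence on $\sigma$ and $B$, including the noise-free rate, was not known under any of the constraints in (1).

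**Contributions.** We determine the minimax regret jointly in $T$, $B$, $\sigma$ and the budget, up to logarithmic factors, for all $(\nu,d)$ and all three constraints, provided that $L\ge2$ or $\Delta\ge B$. Theorem 1 adds to each existing lower bound a term that does not depend on the noise. Theorem 2 shows that no further term is missing. Table 1 displays the two ends of the noise range.

| | $L$ switches | $\ell_\infty$ variation | RKHS variation |
|---|---|---|---|
| $\sigma=\Theta(1)$, existing lower bound | $L^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}$ | $\Delta^{\frac{\nu}{3\nu+d}}T^{\frac{2\nu+d}{3\nu+d}}$ | $\Delta^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+\Delta^{\frac13}T^{\frac23}$ |
| $\sigma=0$, minimax rate (ours) | $\sqrt{LT}+L^{\frac\nu d}T^{1-\frac\nu d}$ | $\sqrt{\Delta T}+\Delta^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}}$ | $\sqrt{\Delta T}+\Delta^{\frac\nu d}T^{1-\frac\nu d}$ |

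*Table 1: Rates for $B=1$ and budgets at most $T$. Our theorems cover both rows and all other noise levels.*

## 2 Related Work

**Finite-Arm and Linear Bandits.** Garivier and Moulines (2011) showed that a change at an unknown time forces continual exploration, and Besbes et al. (2014) studied variation budgets. Wei et al. (2016) gave variance-dependent bounds and showed that regret grows with $T$ even when the total variance is bounded. Zhang (2026) recently obtained the finite-arm rate for all known variance and variation budgets, using calibration and clipping. These results are the finite-arm counterparts of ours, and our lower bound borrows their hidden change time. Wang et al. (2024) give variance-dependent bounds for linear bandits.

**Stationary Kernelized Bandits.** The bump constructions we use go back to Bull (2011) and Scarlett et al. (2017). Iwazaki and Takeno (2025) studied the dependence on $B$ and $\sigma$ for a fixed function. Without noise they obtain regret $\widetilde O(T^{1-\nu/d})$ for $1/2<\nu<d$, and polylogarithmic regret for $\nu\ge d$.

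**Time-Varying Kernelized Bandits.** Beyond the works in Section 1, Dorn et al. (2026) extend the noisy $\ell_\infty$ rate to manifolds. Iwazaki (2026) and Zhang et al. (2026) treat adversarial rewards, with a fixed comparator.

**Online Learning.** Our algorithm uses learners that may either abstain or err, as in Sayedi et al. (2010). It also draws on layered elimination (Auer, 2002), local polynomials (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2004), and randomized change checks (Auer et al., 2019). Randomizing the query order to estimate a time average appears in Iwazaki and Takeno (2024).

## 3 Problem Setup

Let $D=[0,1]^d$. The Matérn kernel is $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$, where $\hat k(\omega)\propto(2\nu/\ell^2+|\omega|^2)^{-\nu-d/2}$ and $k(x,x)=1$. Its RKHS is denoted by $\mathcal H$.

A sequence with $\|f_t\|_k\le B$ is fixed before play begins. In round $t$, a possibly randomized algorithm picks $x_t\in D$ and sees $y_t=f_t(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$. We allow $\sigma=0$. The regret is

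$$R_T=\sum_{t=1}^T\Big(\max_{x\in D}f_t(x)-f_t(x_t)\Big).$$

Only $(d,\nu,\ell)$ are regarded as constants, and $c,C>0$ depend on nothing else. To each constraint in (1) we attach a rate of change $u$ and an exponent $q$:

| | switches | $\ell_\infty$ variation | RKHS variation |
|---|---|---|---|
| $u$ | $L/T$ | $\Delta/(BT)$ | $\Delta/(BT)$ |
| $q$ | $d/\nu$ | $1+d/\nu$ | $\max\{1,d/\nu\}$ |

Finally, define

$$\Psi(u,\rho)=\min\Big\{1,\ u^{1/\max\{2,q\}}+(\rho^2u)^{1/(q+2)}\Big\}. \tag{2}$$

## 4 Main Results

We state the theorems, compare them with earlier bounds, and then sketch the arguments. Complete proofs are in the appendix.

### 4.1 Theorem Statements

**Theorem 1 (Lower Bound at Every Noise Level).** *Fix one of the constraints in (1), with $L\ge2$ or $\Delta\ge B$. For every $T\ge1$, $B>0$, $\sigma\ge0$ and every algorithm, some admissible sequence has*

$$\mathbb E[R_T]\ge c\,BT\,\Psi(u,\sigma/B).$$

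**Theorem 2 (Matching Upper Bound).** *There is an algorithm whose only inputs are $B$ and the kernel, with the following property. For every $T\ge1$ and $\sigma\ge0$, every constraint in (1) with $L\ge2$ or $\Delta\ge B$, and every admissible sequence,*

$$\mathbb E[R_T]\le C\,(\ln eT)^C\,BT\,\Psi(u,\sigma/B).$$

### 4.2 Comparisons to Existing Bounds

For constant $B$ and $\sigma>0$, the second term of (2) gives the three bounds of Cai and Scarlett (2025). Their tightness is thus a special case of Theorem 2. The first term has the following consequences, where we take $u\le1$.

- **Reducing the noise helps only up to a threshold.** The first term dominates when $\sigma/B\le u^{q/4}$ if $q\le2$, and when $\sigma/B\le u^{1/q}$ if $q\ge2$. Below this level, the problem is as hard as with exact queries.
- **One switch is costly.** For $\sigma=0$ and $\nu\ge d$, a single switch raises the regret from polylogarithmic to $\widetilde\Theta(\sqrt T)$. A construction with changes only at fixed block boundaries cannot show this, since the learner could restart at each boundary.
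- **The role of the norm depends on the noise.** At constant noise, RKHS variation is polynomially easier in $u$ than $\ell_\infty$ variation for every $\nu$. Without noise, this holds if and only if $\nu<d$.
- **The upper bounds improve polynomially.** For $\nu=d$, $\Delta=B=1$ and $\sigma=0$, the earlier guarantee $\widetilde O(T^{3/4})$ becomes $\widetilde O(T^{1/2})$.

### 4.3 Outline of Proofs

**Outline for Theorem 1.** In each block, a known bump may be overtaken by a second bump with a hidden location and arrival time. Searching for it costs regret if it never arrives, and not searching costs regret if it does. One calculation gives all of the terms.

**Outline for Theorem 2.** We keep nested sets of near-optimal points, one for each accuracy $\epsilon=2^{-i}$. At each accuracy, learners predict the function on the current set. Abstentions are resolved by measurement, and wrong predictions are caught by random audits. The regret then reduces to counting abstentions and mistakes.

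For switches and $\ell_\infty$ variation, it suffices to forget everything after a mistake. For RKHS variation this is wasteful, since fine spatial detail drifts slowly and should be remembered longer. We therefore use one learner per spatial scale, which extrapolates from old measurements and corrects itself by perceptron updates. When the corrections accumulate at one past time, the learner reduces its reliance on extrapolation across that time. This makes the mistake count linear in the variation.

At low noise, a brief change during a measurement can also bias its result. We limit the learner's memory so that these biases cannot accumulate. This limit costs $\widetilde O(\sqrt{B\Delta T})$, which Theorem 1 shows to be unavoidable.

## 5 Open Problems

(i) Can the logarithmic factors be removed? We have not optimized them, nor the computational cost.

(ii) What is the rate when $\Delta\ll B$ and the noise is small? With finitely many arms, this regime has a different form and adaptation has a price (Zhang, 2026).

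## 6 Conclusion

We have characterized, up to logarithmic factors, how the noise level and the norm bound enter the minimax regret of time-varying Matérn bandits. Under all three measures of change, the regret is the sum of a cost for finding changes and a cost for averaging noise.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Auer, Gajane, Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Awerbuch, Kleinberg (2004). Adaptive routing with end-to-end feedback. *STOC*.
- Besbes, Gur, Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Bull (2011). Convergence rates of efficient global optimization algorithms. *JMLR*.
- Cai, Scarlett (2025). Lower bounds for time-varying kernelized bandits. *AISTATS*; arXiv:2410.16692.
- Dorn, Chen, Xie (2026). Manifold-aware information gain and lower bounds for Gaussian-process bandits on Riemannian quotient spaces. arXiv:2605.13524.
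- Garivier, Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- Hong, Li, Tewari (2023). An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. *AISTATS*.
- Iwazaki (2026). Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
- Iwazaki, Takeno (2024). Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052.
- Iwazaki, Takeno (2025). Improved regret analysis in Gaussian process bandits. arXiv:2502.06363.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Liu, Wang, Singh (2021). Smooth bandit optimization: generalization to Hölder space. *AISTATS*.
- Sayedi, Zadimoghaddam, Blum (2010). Trading off mistakes and don't-know predictions. *NeurIPS*.
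- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.
- Wang et al. (2024). Variance-dependent regret bounds for non-stationary linear bandits. arXiv:2403.10732.
- Wei, Hong, Lu (2016). Tracking the best expert in non-stationary stochastic environments. *NeurIPS*.
- X. Zhang (2026). Variance-aware non-stationary bandits: all-budget regret bounds and adaptation costs. arXiv:2610.26116.
- Y.-J. Zhang, Qiu, Scarlett, Jamieson (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.

# Appendix

## A Note on Notation

By rescaling we take $B=1$, so that $\|f_t\|_\infty\le\|f_t\|_k\le1$. Put $a=d/\nu$, and let $\beta=uT\ge1$ denote the budget, $L$ or $\Delta$. The notation $\widetilde O$ hides factors $C(\ln eT)^C$.

We identify a functional $\lambda=\sum_lc_l\delta_{x_l}$ with $\sum_lc_lk(x_l,\cdot)\in\mathcal H$, so that $\lambda(f)=\langle\lambda,f\rangle_k$. For a real vector, $|\cdot|$ is the Euclidean norm.

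## B Tools for Proving the Bounds

### B.1 A Hard Instance

**Lemma 1.** *There is a constant $C_0\ge1$ such that the following holds. For $\epsilon>0$ and integers $M\ge1$ and $1\le N\le T$, there is a distribution over sequences such that:*

- *$\|f_t\|_k\le3C_0\epsilon M^{1/a}$ for all $t$;*
- *there are at most $2N-1$ changes, each of $\ell_\infty$-norm at most $2\epsilon$ and RKHS norm at most $4C_0\epsilon M^{1/a}$;*
- *every algorithm has $\mathbb E[R_T]\ge c\min\{\epsilon T,\sqrt{TNM(\epsilon^2+\sigma^2)}\}$.*

*Proof.* Rescale a fixed smooth bump into disjoint open cubes of side $w=1/\lceil(M+1)^{1/d}\rceil$. This gives $g_0,\dots,g_M$ with values in $[0,1]$ and maximum 1. By Fourier scaling,

$$\|g_m\|_k^2\le C\int|\hat g_m(\omega)|^2(1+|\omega|)^{2\nu+d}\,d\omega\le Cw^{-2\nu},$$

so $\|g_m\|_k\le C_0M^{1/a}$.

Use $N$ blocks of length $H=\lfloor T/N\rfloor$, and keep the last function in any leftover rounds. Set

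$$s=\max\{1,\sigma^2/\epsilon^2\},\qquad h=\min\{H,\lfloor\sqrt{HMs}\rfloor\}.$$

Each block contains $G=\lfloor H/h\rfloor$ disjoint windows of length $h$. Blocks are drawn independently. With probability $1/2$, the function is $\epsilon g_0$ throughout the block. Otherwise, draw $m\in\{1,\dots,M\}$ and a window $v$ uniformly, and add $2\epsilon g_m$ to $\epsilon g_0$ from the start of $v$ to the end of the block. The first two claims are immediate.

Condition on the history before a block. Let $\mathbb P_0$ and $\mathbb P_{m,v}$ be the laws in the two cases, and let $n_{m,v}$ count the queries in cube $m$ during window $v$. Call $(m,v)$ *neglected* if $\mathbb E_0[n_{m,v}]\le\min\{s,h\}/16$.

Consider the total variation distance between the two laws, restricted to the history up to the end of $v$. By coupling, it is at most $\mathbb P_0(n_{m,v}\ge1)$. If $\sigma>0$, the chain rule and Pinsker's inequality also bound it by $(\epsilon/\sigma)\sqrt{\mathbb E_0[n_{m,v}]}$. For a neglected pair it is therefore at most $1/4$, and

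$$\mathbb E_{m,v}[n_{m,v}]\le h/16+h/4<h/2.$$

Each other query in the window loses at least $\epsilon$. So if at least half of the pairs are neglected, the block has expected regret at least $\epsilon h/8$.

Otherwise, the regret under $\mathbb P_0$ is at least $\epsilon MG\min\{s,h\}/32$. This is at least $\epsilon h/64$, because $MGs\ge MsH/(2h)\ge h/2$.

In both cases the block contributes at least $\epsilon h/128$. Summing over blocks proves the last claim. ∎

### B.2 Approximation and Counting

Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$. Put $p=\dim\mathcal P$ and $P=p+1$.

**Lemma 2.** *Every nonempty finite set $A$ contains at most $p$ points, called its anchors, with the following property. For each $x\in A$ there is a unique linear combination $\pi_x$ of anchor evaluations that agrees with $\delta_x$ on $\mathcal P$, and its coefficients lie in $[-1,1]$. If $A$ lies in a cube of side $w$, then $\|\delta_x-\pi_x\|_k\le C_1w^\nu$ for a constant $C_1\ge1$.*

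*Proof.* Among the restrictions of $\delta_x$, $x\in A$, to $\mathcal P$, choose a basis of their span with maximal volume. Cramer's rule bounds the coefficients by 1.

The functional $\lambda=\delta_x-\pi_x$ annihilates $\mathcal P$, so Taylor's theorem gives $|\hat\lambda(\omega)|\le C\min\{1,(w|\omega|)^{\lfloor\nu\rfloor+1}\}$. Since $\lfloor\nu\rfloor+1>\nu$,

$$\|\lambda\|_k^2=\int|\hat\lambda|^2\hat k\le C\int\min\{1,(w|\omega|)^{2\lfloor\nu\rfloor+2}\}\,|\omega|^{-2\nu-d}\,d\omega\le Cw^{2\nu}.\qquad∎$$

We fix one choice of anchors for each set. The next lemma is a version of the standard elliptical potential count.

**Lemma 3.** *Let $\phi_1,\dots,\phi_n$ be vectors in a Hilbert space, of norm at most $R$ and within distance $1/4$ of a subspace of dimension at most $r$, where $r\ge1$. Suppose that $|\alpha|^2+\|\phi_h-\sum_{l<h}\alpha_l\phi_l\|^2>1$ for all $h$ and $\alpha$. Then $n\le Cr\ln(2+R)$.*

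*Proof.* Let $K$ be the Gram matrix. Gram–Schmidt applied to the vectors $(\phi_h,e_h)$ gives $\det(I+K)\ge2^n$. Split $K=K_1+K_2$ according to the subspace and its orthogonal complement. Then

$$2^n\le\det(I+K_1)\det(I+K_2)\le(1+nR^2/r)^re^{n/16}.$$

Taking logarithms gives $n/r\le C\ln(2+R)$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

For $r\in(0,1]$, apply Lemma 1 with $\epsilon=r/(8C_0)$ and the following choices.

| | switches | $\ell_\infty$ | RKHS, $a\ge1$ | RKHS, $a<1$ |
|---|---|---|---|---|
| $M$ | $\lfloor r^{-a}\rfloor$ | $\lfloor r^{-a}\rfloor$ | $\lfloor r^{-a}\rfloor$ | $1$ |
| $N$ | $\lfloor L/2\rfloor$ | $\lfloor\Delta/r\rfloor$ | $\lfloor\Delta\rfloor$ | $\lfloor\Delta/r\rfloor$ |

Each function has RKHS norm at most 1. Each change has $\ell_\infty$-norm at most $r/4$ and RKHS norm at most $rM^{1/a}/2$. Hence the relevant budget is respected, and in every column $MN\ge c\beta r^{-q}$.

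If $N>T$, replace $N$ by $T$, in which case the lemma gives regret at least $crT$. In all cases,

$$\mathbb E[R_T]\ge cT\min\Big\{r,\sqrt{ur^{-q}(r^2+\sigma^2)}\Big\}.$$

The choice $r=1$ gives $cT\min\{1,\sqrt u\}$. The choices $r=\min\{1,u^{1/q}\}$ and, if $\sigma>0$, $r=\min\{1,(\sigma^2u)^{1/(q+2)}\}$ each give $crT$. The largest of these three bounds is at least $cT\Psi(u,\sigma)$. Some sequence in the support of the corresponding distribution has at least the average regret. ∎

### C.2 The Algorithm for Theorem 2

Until Section C.7, assume that $T$ is known and that $\sigma$ is a known upper bound on the noise level.

Let $\Gamma=C_*\ln(eT)$. We take $C_*$ large enough that $\Gamma$ exceeds each of the finitely many quantities of the form $C\ln(T\Gamma)$ arising below; none of these constants $C$ depends on $C_*$.

Replacing $z_t$ by $z_t\mathbf 1\{|z_t|\le\Gamma\sigma\}$ changes the expected regret by $O(1)$. We therefore assume that the noise has mean zero and magnitude at most $\Gamma\sigma$. By uniform continuity of $k$, we can fix a finite $\mathcal X\subset D$ with $\max_{\mathcal X}f\ge\max_Df-1/T$ whenever $\|f\|_k\le1$. Let $\mathcal Q_j$ be the nested dyadic partitions of $D$ into cubes of side $2^{-j}$.

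**Levels.** There are levels $i=0,\dots,I$, where $I=\lceil\log_2T\rceil$. Suppressing the index, level $i$ has parameters

$$\epsilon=2^{-i},\qquad\eta=\epsilon/\Gamma,\qquad\zeta=\eta/\Gamma^2,\qquad\tau=\epsilon+\Gamma\sigma,\qquad S=\lceil\Gamma^7\tau^2/\epsilon^2\rceil.$$

Let $J$ be the least integer with $C_12^{-J\nu}\le\eta/16$. Then $J\le C\ln(T\Gamma)$ and $2^{Jd}=\widetilde O(\epsilon^{-a})$.

In each round, level $i$ receives a set $A_i$ and produces a nonempty $A_{i+1}\subseteq A_i$, starting from $A_0=\mathcal X$.

**Questions.** For $x\in A_i$, let $\pi^j_x$ be the combination given by Lemma 2 for $A_i\cap Q$, where $Q\in\mathcal Q_j$ contains $x$. Put $\pi_x^{-1}=0$. Each level has two teams of learners, and each learner has a list of functionals called its *questions*.

- The first team is a single *point learner*. Its questions for $Q\in\mathcal Q_J$ are $\delta_z$, for the anchors $z$ of $A_i\cap Q$.
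- The second team consists of *scale learners* $j=0,\dots,J$. The questions of learner $j$ for $Q\in\mathcal Q_j$ are $\delta_z-\pi_z^{j-1}$, for the anchors $z$ of $A_i\cap Q$.

A learner has at most $m=p2^{jd}$ questions, with $j=J$ for the point learner. After padding with zeros, every question has the form $\sum_{l=1}^Pc_l\delta_{x_l}$ with $|c_l|\le1$ and $x_l\in A_i$.

If $\pi^j_x=\sum_zc_z\delta_z$, the uniqueness in Lemma 2 gives

$$\pi_x^j-\pi_x^{j-1}=\sum_zc_z(\delta_z-\pi_z^{j-1}).$$

Thus, for either team, $\pi_x^J$ is a combination of at most $(J+1)p$ questions with coefficients in $[-1,1]$. Substituting the team's answers defines an estimate $\hat f(x)$. If every answer is within $(P+3)\eta$ of its value under $f_t$, then

$$|\hat f(x)-f_t(x)|\le(J+1)p(P+3)\eta+\eta/16\le\epsilon\qquad\text{for all }x\in A_i. \tag{3}$$

**Active sets.** A learner answers a question or abstains, according to rules given in Sections C.4 and C.5. Its state changes only at an *event*, which is either a *store* or a *mistake*. Its *work* is its total number of stores plus $m$ times its total number of mistakes. The team with less total work is *on duty*, with ties going to the first team.

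If the team on duty answers all of its questions, set

$$A_{i+1}=\{x\in A_i:\hat f(x)\ge\max_{A_i}\hat f-2\epsilon\}.$$

Otherwise set $A_{i+1}=A_i$.

**Schedule.** Rounds are assigned cyclically to all $K=\widetilde O(1)$ learners. Level $i$ divides time into $N$ *slots* of length $K(P+2S)$, the last possibly incomplete. At the start of a slot, each learner on duty acts as follows.

1. If it abstains on some question, it measures the first such question. If the measurement succeeds, it stores the result.
2. Otherwise it *audits* with probability $r_b=\min\{1,\sqrt{m(b+1)/N}\}$, where $b$ is its total number of mistakes so far. An audit measures a uniformly random question. If the measurement succeeds and its result $Y$ differs from the answer $\hat\lambda$ by more than $2\eta$, a mistake with sign $\xi=\operatorname{sign}(Y-\hat\lambda)$ is recorded.

Events take effect at the end of the slot. A measurement is abandoned as soon as $A_i$ changes. In every round not used for a measurement, we play a point of $A_{I+1}$ and discard the observation.

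**Measurements.** To measure $\lambda=\sum_lc_l\delta_{x_l}$, a learner first queries each $x_l$ once, obtaining pilot values $y_l^\circ$. Its remaining rounds form $S$ pairs. In each pair, a fair coin designates one *check* round and one *sample* round. In each of these rounds $t$, it queries $x_{l_t}$ for a uniformly random index $l_t$.

The measurement fails if $|y_t-y^\circ_{l_t}|>2\tau$ in some check round. Otherwise it succeeds, with result

$$Y=\sum_lc_ly_l^\circ+\frac PS\sum_{t\text{ sample}}c_{l_t}\operatorname{clip}_{[-4\tau,4\tau]}\big(y_t-y^\circ_{l_t}\big).$$

**Dependence structure.** We generate all random choices and noise variables in advance, independently for each learner and slot. The indices and noise of the sample rounds are called the *sample variables*. They do not affect whether a measurement succeeds.

The trajectory of $A_i$ depends only on the variables of levels $0,\dots,i-1$. When analyzing level $i$, we condition on these variables.

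A slot is *regular* if it is complete, $A_i$ is constant in it, and $\|f_t-f_{t'}\|_\infty\le\eta$ for all of its rounds $t,t'$. In a regular slot every measurement succeeds, since $\eta+2\Gamma\sigma\le2\tau$.

### C.3 Accuracy of Measurements

**Lemma 4.** *The result of a successful measurement can be written as $Y=\lambda(\bar f)+E+Z$, where $\bar f$ is a convex combination of the functions in its slot. As a function of the slot's sample variables, $Z$ is centered and $\zeta$-sub-Gaussian. Given the past, with probability at least $1-1/(2T^2)$, the measurement either does not succeed or satisfies*

$$|E|\le\zeta\epsilon/\tau,\qquad|E+Z|\le\eta/\Gamma. \tag{4}$$

*Proof.* Let $Z$ be $Y$ minus its expectation over the sample variables. By Hoeffding's lemma, it is sub-Gaussian with parameter $4P\tau/\sqrt S\le\zeta$.

Given the pilot values, call a round *spiky* if $|f_t(x_l)-y_l^\circ|>3\tau$ for some $l$. Each pair containing a spiky round independently causes failure with probability at least $1/(2P)$. If there are more than $\Gamma$ such pairs, success therefore has probability at most $e^{-\Gamma/(2P)}$.

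Let $\bar f$ be the average of $f_t$ over the non-spiky sample rounds, or any function in the slot if there are none. This defines $E$. Clipping is inactive in non-spiky rounds, so these rounds contribute no bias.

Suppose that at most $\Gamma$ pairs contain spiky rounds. Each term $Pc_{l_t}\operatorname{clip}(\cdot)$ has magnitude at most $4P\tau$, and $|\lambda(\bar f)-\sum_lc_ly_l^\circ|\le3P\tau$. Hence

$$|E|\le7P\tau\Gamma/S\le\zeta\epsilon/\tau.$$

Finally, $|Z|\le\zeta\sqrt\Gamma$ except with probability $2e^{-\Gamma/2}$. ∎

For each learner, with probability at least $1-1/(2T)$, all successful measurements satisfy (4). On this event, every mistake satisfies

$$\xi\big(\lambda(\bar f)-\hat\lambda\big)>\eta. \tag{5}$$

### C.4 The Point Learner

Given a question $\lambda$ for a cube $Q$, let $(\lambda_h,Y_h)$ be the measurements stored for $Q$. The learner minimizes

$$|\alpha|^2+\frac{16}{\eta^2}\Big\|\lambda-\sum_h\alpha_h\lambda_h\Big\|_k^2$$

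over $\alpha$. It answers $\sum_h\alpha_hY_h$ if the minimum is at most 1, and abstains otherwise. After a mistake, it erases all stored measurements and begins a new *phase*.

**Lemma 5.** *The expected work of the point learner is $\widetilde O(L\epsilon^{-a})$ under the switching constraint, and $\widetilde O(\Delta\epsilon^{-a-1})$ under the $\ell_\infty$ constraint.*

*Proof.* The vectors $4\lambda_h/\eta$ lie within $1/4$ of the span of the anchor evaluations of $\mathcal X\cap Q$. By Lemma 3, at most $\Gamma$ measurements are stored per cube in each phase. Thus a phase has work $\widetilde O(\epsilon^{-a})$, and every answer has $\sum_h|\alpha_h|\le\sqrt\Gamma$.

When (4) holds throughout, a mistake implies by (5) that

$$\eta<\frac\eta4+\sqrt\Gamma\Big(\max_h\|\bar f-\bar f_h\|_\infty+\frac\eta\Gamma\Big).$$

Hence two functions within the phase differ by more than $\eta/\Gamma$ in $\ell_\infty$-norm. The number of completed phases is therefore at most $L-1$ or $\Gamma\Delta/\eta$, respectively. Work never exceeds $mT$, so the failure event adds at most $m$ to the expectation. ∎

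### C.5 The Scale Learners

Fix $j$ and put $\kappa=16C_12^{-(j-1)\nu}$. Every question has RKHS norm at most $\kappa$. Define

$$U=\frac\kappa\eta,\qquad V=\begin{cases}\min\{U,\tau^2/\epsilon^2\}&\text{if }a<2,\\1&\text{if }a\ge2,\end{cases}\qquad\theta=\frac{2\Gamma U}{V}.$$

By the definition of $J$, we have $1\le V\le U\le C\Gamma/\epsilon$. Also $V\le\tau^2/\epsilon^2$.

**State.** This learner also runs in phases. The events of a phase are numbered $1,2,\dots$, and $\mathcal S_Q$ is the set of events that stored a measurement $(\lambda_h,Y_h)$ for the cube $Q$. A phase starts with no stored measurements and with

$$v_n=\frac V{2T},\quad W_n=0\in\mathcal H\quad(1\le n\le T),\qquad\bar\alpha=0\in\mathbb R^T,\qquad F=0.$$

Its potential is $\Phi=|\bar\alpha|^2+\sum_nv_n\|W_n\|_k^2+F$.

**Answers.** Let $n_0$ be the number of the next event, and let $\lambda$ be a question for $Q$. For $\alpha$ supported on $\mathcal S_Q$, put

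$$\mu_n=\frac1\kappa\Big(\lambda-\sum_{h\ge n}\alpha_h\lambda_h\Big)\quad(n\le n_0),\qquad\mu_n=0\quad(n>n_0).$$

The learner minimizes

$$|\alpha|^2+\sum_n\big(v_n+\Gamma^{-1}\mathbf 1\{n\in\mathcal S_Q\}\big)\|\mu_n\|_k^2. \tag{6}$$

If the minimum exceeds 1, it abstains. Otherwise it uses the minimizer to answer

$$\hat\lambda=\sum_h\alpha_hY_h+\eta\gamma,\qquad\text{where }\ \gamma=\langle\bar\alpha,\alpha\rangle+\sum_nv_n\langle W_n,\mu_n\rangle_k.$$

**Updates.** After a mistake with sign $\xi$, the learner does the following.

1. It adds $\xi\alpha$ to $\bar\alpha$, and $\xi\mu_n$ to each $W_n$.
2. For each $n$ with $\|W_n\|_k\ge\theta$, it adds $v_n\|W_n\|_k^2$ to $F$, resets $W_n$ to zero, and doubles $v_n$. This leaves $\Phi$ unchanged.
3. It starts a new phase if $b+\Phi\ge V\theta^2/2$. In this subsection, $b$ counts the mistakes of the current phase.

Step 1 is the perceptron update, and the doubling in Step 2 is in the spirit of Winnow (Littlestone, 1988).

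Each doubling increases $\sum_nv_n$ by at most $\theta^{-2}$ times the increase in $F$. While a phase is running we have $F<V\theta^2/2$, and therefore

$$\sum_nv_n\le V. \tag{7}$$

**Lemma 6.** *In every phase, $|\mathcal S_Q|\le\Gamma V$ for every $Q$.*

*Proof.* If $a\ge2$, then (7) shows that with an empty store, (6) is at most $V=1$. So nothing is ever stored.

Suppose that $a<2$, and let $H=|\mathcal S_Q|$ at the end of the phase. Let $\bar v_n$ be the value of $v_n$ at the last store for $Q$, plus $\Gamma^{-1}\mathbf 1\{n\in\mathcal S_Q\}$. Put $\bar V=V+H/\Gamma$, and for $h\in\mathcal S_Q$ define

$$t_h=\sum_{n\le h}\bar v_n\le\bar V,\qquad\phi_h=\mathbf 1_{[0,t_h]}\,\lambda_h/\kappa\ \in L^2([0,\bar V];\mathcal H).$$

For the question stored at event $h$, we have $\|\phi_h-\sum_{l<h}\alpha_l\phi_l\|^2=\sum_n\bar v_n\|\mu_n\|_k^2$. The learner abstained on this question, and the weights only increase. Hence the $\phi_h$ satisfy the inequality required in Lemma 3, and their norms are at most $\sqrt{\bar V}$.

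It remains to construct the subspace. All questions for $Q$ are supported in one dyadic cube $Q'$ of side at most $2^{1-j}$. Let $\mathcal V_l$ be spanned by the anchor evaluations of $\mathcal X\cap Q''$, over all dyadic subcubes $Q''$ at most $l$ generations below $Q'$. Put $\mathcal V_{-1}=\{0\}$.

Then $\dim\mathcal V_l\le C2^{ld}$, and Lemma 2 places $\lambda_h/\kappa$ within $C2^{-l\nu}$ of $\mathcal V_l$. So $\lambda_h/\kappa$ is the sum of its components in the orthogonal spaces $\mathcal V_l\ominus\mathcal V_{l-1}$, and the $l$-th component has norm at most $C2^{-l\nu}$.

In the $l$-th component of $\phi_h$, round $t_h$ down to a multiple of $c_02^{l(\nu+d/2)}$. Since $\nu>d/2$, a small constant $c_0$ makes the total squared error at most

$$Cc_0\sum_{l\ge0}2^{-l(\nu-d/2)}\le\frac1{16}.$$

The rounded vectors lie in a common subspace of dimension at most

$$\sum_{l\ge0}C2^{ld}\cdot\frac{\bar V}{c_02^{l(\nu+d/2)}}\le C\bar V.$$

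Since $\bar V\le U+T$, Lemma 3 gives $H\le C\bar V\ln(2+\bar V)\le\Gamma\bar V/2=(\Gamma V+H)/2$. ∎

The learner's choice of measurements depends on its own earlier noise. The next lemma handles this by a compression argument in the style of Littlestone and Warmuth (1986).

**Lemma 7.** *With probability at least $1-1/(2T)$, in every phase and for every $b\ge1$, immediately after Step 1 for the $b$-th mistake,*

$$\Big|\sum_h\bar\alpha_hZ_h\Big|\le\zeta|\bar\alpha|\sqrt{\Gamma b}.$$

*Proof.* Fix a slot. Condition on all random variables except this learner's sample variables from that slot onward. This determines whether a phase starts at the slot; suppose that one does.

Fix a list of $b$ slots and signs. Consider the run in which this learner's next mistakes are declared according to the list, rather than from its audit results. Ignore lists that cannot be followed within the phase.

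In this run, none of the following depends on the remaining sample variables: the set $A_i$, the team on duty, the abstentions, the questions measured, the success of measurements, and the minimizers of (6). Indeed, within its level, the learner's measured values affect these quantities only through its mistakes.

Hence $\bar\alpha$ is fixed, and the $Z_h$ are independent, centered and $\zeta$-sub-Gaussian. The inequality fails with probability at most $2e^{-\Gamma b/2}$.

Up to its $b$-th mistake, the actual run agrees with the run for its own list. A union bound over starting slots and lists gives total failure probability at most

$$T\sum_{b\ge1}(2T)^b\cdot2e^{-\Gamma b/2}\le\frac1{2T}.\qquad∎$$

**Lemma 8.** *Under the RKHS constraint, each scale learner has expected work $\widetilde O\big(\Delta(\epsilon^{-\max\{1,a\}}+\tau^{-2})\big)$.*

*Proof.* Assume that (4) holds throughout and that the event in Lemma 7 occurs. The complementary event adds at most $m$ to the expected work. We first show that each completed phase contains RKHS variation $\Delta'\ge1$.

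Let $\bar f_n$ be the function from Lemma 4 for event $n$. Put $\psi_1=\bar f_1$ and $\psi_n=\bar f_n-\bar f_{n-1}$. The events occupy distinct slots, so convexity gives $\sum_n\|\psi_n\|_k\le1+\Delta'$.

For a mistake at event $n_0$, summation by parts gives

$$\lambda(\bar f_{n_0})-\sum_h\alpha_hY_h=\kappa\sum_n\langle\mu_n,\psi_n\rangle_k-\sum_h\alpha_h(E_h+Z_h). \tag{8}$$

By (5), $\xi$ times the left side exceeds $\eta(1+\xi\gamma)$. Since (6) is at most 1, the update increases $\Phi$ by at most $2\xi\gamma+1$. Multiply (8) by $\xi$ and sum over the mistakes of the phase. Writing $\overline W_n$ for the sum of the vectors $\xi\mu_n$, we get

$$\frac\eta2(b+\Phi)\le\kappa\sum_n\langle\overline W_n,\psi_n\rangle_k+\Big|\sum_h\bar\alpha_hE_h\Big|+\Big|\sum_h\bar\alpha_hZ_h\Big|. \tag{9}$$

*The error terms.* By Lemma 6, every answer has $\sum_h|\alpha_h|\le\sqrt{\Gamma V}\le\sqrt\Gamma\,\tau/\epsilon$. So (4) bounds the bias term by $b\zeta\sqrt\Gamma$. Lemma 7 bounds the noise term by $\zeta\sqrt{\Gamma b\Phi}$. Together they are at most $\eta(b+\Phi)/4$.

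*The drift term.* Each $\mu_n$ equals $0$, $\lambda/\kappa$, or $\mu_h$ for some $h\in\mathcal S_Q$. Hence (6) gives $\|\mu_n\|_k\le\sqrt\Gamma\le\theta$. By (7), each $v_n$ doubles at most $\log_2(2T)$ times before the final mistake. Thus $\overline W_n$ is a sum of at most $\log_2(4T)$ vectors of norm at most $2\theta$, and $\|\overline W_n\|_k\le\Gamma\theta/8$.

At the end of the phase, (9) therefore yields

$$\frac{V\theta^2}8\le\frac{b+\Phi}4\le\frac{U\Gamma\theta}8(1+\Delta').$$

Since $V\theta=2\Gamma U$, this gives $\Delta'\ge1$. So there are at most $1+\Delta\le2\Delta$ phases.

A phase has at most $2^{jd}\Gamma V$ stores and at most $1+2\Gamma^2U^2/V$ mistakes. Since $V\le U$ and $2^{jd}\le C(\eta U)^{-a}$, its work is $\widetilde O(\epsilon^{-a}U^{2-a}/V)$. Using $1\le U\le C\Gamma/\epsilon$, this is:

- $\widetilde O(\epsilon^{-a})$ if $a\ge2$;
- $\widetilde O(\epsilon^{-\max\{1,a\}})$ if $a<2$ and $V=U$;
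- $\widetilde O(\tau^{-2})$ if $a<2$ and $V=\tau^2/\epsilon^2$. ∎

### C.6 From Work to Regret

For level $i$, define

$$G_i=\beta\Big(\epsilon^{-q}+\frac1{\epsilon^2+\sigma^2}\Big).$$

This is at least 1 and increases with $i$. By Lemmas 5 and 8, one of the two teams has expected work $\widetilde O(G_i)$. Only the team with less work is ever on duty, so the two totals differ by at most one slot's increase, which is $\widetilde O(\epsilon^{-a})$. Hence both teams have expected work $\widetilde O(G_i)$. Also $m=\widetilde O(G_i)$ for every learner.

Call level $i$ *costly* in round $t$ if one of its learners is measuring, or if it has no estimate satisfying $|\hat f-f_t|\le\epsilon$ on $A_i$. We count the slots containing a costly round.

*Irregular slots.* Functions differ by more than $\eta$ within at most $L$ slots under the switching constraint, and within at most $\Delta/\eta$ slots under either variation constraint. The set $A_i$ changes only after an event at one of the levels $0,\dots,i-1$. So the expected number of irregular slots is $\widetilde O(G_i)$.

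*Regular slots.* By (3), a regular slot with a costly round has a learner on duty that stores, audits, or is *wrong*. Here wrong means that it answers all of its questions, and one answer is more than $(P+3)\eta$ from $\lambda(f_t)$ for some $t$ in the slot.

Stores are counted by the work. If a learner makes $b_*$ mistakes in total, its expected number of audits is at most $\sqrt{mN(\mathbb E[b_*]+1)}$.

In a regular slot, $|\lambda(\bar f)-\lambda(f_t)|\le P\eta$. By Lemma 4, a wrong learner with $b$ earlier mistakes therefore records a mistake with conditional probability at least $r_b/(2m)$. Its expected number of wrong regular slots is thus at most

$$\mathbb E\sum_{b=0}^{b_*-1}\frac{2m}{r_b}\le2m\,\mathbb E[b_*]+4\sqrt{mN\,\mathbb E[b_*]}.$$

Altogether, the expected number of slots with a costly round is

$$\min\big\{N,\ \widetilde O(G_i+\sqrt{NG_i})\big\}=\widetilde O(\sqrt{NG_i}).$$

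Slots have length $\widetilde O(1+\sigma^2/\epsilon^2)$. Hence the expected number $T_i$ of costly rounds satisfies

$$\epsilon T_i\le T\min\Big\{\epsilon,\ \widetilde O\Big(\sqrt{u(\epsilon^2+\sigma^2)\epsilon^{-q}+u}\Big)\Big\}. \tag{10}$$

If a slot is longer than $T$, (10) follows directly from $T_i\le T$ and $G_i\ge1$.

Now fix a round $t$, and let $i$ be the first costly level, or $I+1$ if there is none. By induction over the preceding levels, $A_i$ contains a maximizer of $f_t$ on $\mathcal X$, and all of its points are within $8\cdot2^{-i}$ of that maximum. None of the preceding levels is measuring, so $x_t\in A_i$. Therefore

$$\mathbb E[R_T]\le O(1)+8\sum_{i=0}^I2^{-i}T_i.$$

Write $\Psi=\Psi(u,\sigma)$. A level with $\epsilon\le\Psi$ has $\epsilon T_i\le T\Psi$. If $\epsilon>\Psi$, then $\Psi<1$, so $u\le\Psi^{\max\{2,q\}}$ and $\sigma^2u\le\Psi^{q+2}$. It follows that each of $u$, $u\epsilon^{2-q}$ and $u\sigma^2\epsilon^{-q}$ is at most $\Psi^2$. By (10),

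$$\mathbb E[R_T]=\widetilde O\big(T\,\Psi(\beta/T,\sigma)\big). \tag{11}$$

The algorithm has used neither the budget nor its type.

### C.7 Removing Knowledge of the Horizon and the Noise Level

Use epochs of lengths $n=1,2,4,\dots$, extending the sequence by $f_T$ to complete the last one. Play arbitrarily in a constant number of initial epochs.

Split each later epoch into consecutive pairs of rounds, and reserve $\lceil C\ln n\rceil$ of these pairs uniformly without replacement. In reserved rounds, query a fixed point $x_0$. Let $\hat\sigma$ be four times the median absolute difference between the two observations of a reserved pair.

On the unreserved rounds, run the algorithm above with the value of $\hat\sigma$ from the preceding epoch, or with an arbitrary value if there is none. These rounds form a subsequence that satisfies the same constraint.

Under each constraint, the total variation of $f_t(x_0)$ is at most $2\beta$. We therefore have three facts about the pairs of an epoch.

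- At most a tenth of them have drift exceeding $40\beta/n$.
- The noise difference exceeds $3\sigma$ in magnitude with probability below $0.1$.
- Whatever the drift, the observed difference is below $\sigma/4$ in magnitude with probability below $0.15$, by the bound on the Gaussian density.

By Hoeffding's inequality, which also holds for sampling without replacement, with probability at least $1-1/n$ each of these three exceptions affects at most a fifth of the reserved pairs. In that case,

$$\sigma\le\hat\sigma\le C(\sigma+\beta/n).$$

Failure adds $O(1)$ to the expected regret of the next epoch.

For $v\le1$ we have $v^{3/(q+2)}\le v^{1/\max\{2,q\}}$. Hence $\Psi(v,C(\sigma+v))\le C'\Psi(v,\sigma)$ for all $v>0$. Moreover, $n\Psi(\beta/n,\sigma)$ is nondecreasing in $n$ and is at least 1.

By (11), an epoch of length $n\le2T$, including its reserved rounds, thus has expected regret $\widetilde O(n\Psi(\beta/n,\sigma))=\widetilde O(T\Psi(u,\sigma))$. Summing over the $O(\ln eT)$ epochs and restoring the scale $B$ proves Theorem 2. ∎
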